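# A Short Proof of Convergence, Targeted Optimality, and Safety in Multiagent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakraborty and Stone (2010) state that a learner can come within ε of a best response to an opponent of unknown memory K, in time polynomial in 1/ε, ln(1/δ) and λ^(−Size(K+1)), while remaining safe and converging in self-play. We give a short, self-contained proof. Our learner never estimates K. It explores at random now and then, and predicts from the longest recent history that it has seen often enough. Two lemmas and a telescoping sum then give the bound, without the original extra loss L(δ). We also show that the original algorithms need some change for the guarantees to hold.

## 1. Introduction

An agent in a repeated game rarely knows whom it is facing. The others may be copies of itself, may react to the last few rounds, or may follow no pattern at all. Chakraborty and Stone (2010), henceforth CS, ask for one learner with a guarantee in each case.

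1. **Convergence.** In self-play, with probability one, the agents play a Nash equilibrium from some round on.
2. **Targeted optimality.** Against an opponent of unknown memory $K\le K_{\max}$, with probability at least $1-\delta$, the expected return comes within $\epsilon+L(\delta)$ of that of a best response. The number of rounds needed is polynomial in $1/\epsilon$, $\ln(1/\delta)$ and $\lambda^{-Size(K+1)}$.
3. **Safety.** Against any opponent, the long-run average payoff is at least the security value.

Here $L(\delta)\geq 0$ is an additional loss, and the other symbols are defined in Section 2. The second guarantee is the main theorem of CS (their Theorem 3.2), and their Theorems 4.1 and 4.2 add the other two. We state safety in terms of payoffs, following their correction to the paper.

### 1.1. Related work

The algorithm MLeS of CS fits a model for each memory size, chooses among the models by statistical tests, and runs a copy of R-max (Brafman & Tennenholtz, 2003) for each. That these copies together explore enough is asserted without proof. The extension CMLeS also relies on the convergence theorem for AWESOME (Conitzer & Sandholm, 2007).

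The journal version (Chakraborty & Stone, 2014), as we recall it, keeps model selection, adds exploratory episodes, and treats average payoffs under a mixing-time assumption. Maillard et al. (2011) bound average-reward regret for unknown memory by selecting among runs of UCRL2. We do not reprove those average-reward bounds.

Our ingredients have earlier sources:

- Prediction from long matching contexts appears in Cleary and Witten (1984) and Morvai et al. (1997). The latter note that a context at least as long as the Markov order yields independent samples.
- Lattimore and Hutter (2011) explore in rare, lengthening random bursts.
- "Known" states and the first half of Lemma 3.2, a simulation lemma, follow Kearns and Singh (2002).
- Reverting to maximin play after low payoffs follows Powers and Shoham (2005) and the correction of CS.
- Our handshake adapts the signal that CS use to recognize self-play.

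### 1.2. Contributions

The proof is simpler in three ways.

1. **No model selection.** Every context of length at least $K$ gives an unbiased prediction. Once the contexts of length $K$ are well sampled, the longest well-sampled context is automatically long enough.
2. **No reinforcement learning subroutine.** Exploration does not depend on the model, so a pigeonhole argument analyzes it. The theorem's time allowance is large enough for a random walk.
3. **No repeated testing for self-play.** One opening handshake replaces the AWESOME machinery.

We prove the guarantees for a simplified learner, since MLeS and CMLeS as specified can fail them. CS also announce an extension to opponents that only eventually have bounded memory. We obtain it without convergence and with an added delay, and show that no learner has it together with convergence.

Section 2 fixes notation and Section 3 proves the main theorem. Section 4 adds convergence. Section 5, which the proofs do not use, gives the counterexamples.

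## 2. Background and Concepts

There are $n$ agents with a common action set $A$, where $|A|\ge2$. The game is known and actions are observed. We treat the other agents as one opponent, whose *replies* lie in $B=A^{n-1}$. Histories and *words* are finite sequences over $Z=A\times B$.

Let $h_t$ be the history before round $t$ and $u_t\in[0,1]$ the learner's payoff in that round. For the discount factor $\gamma<1$, put

$$H=\frac1{1-\gamma},\qquad R_t=\sum_{m\ge0}\gamma^m u_{t+m}.$$

The *security value* is $v=\max_{x\in\Delta(A)}\min_{b\in B}u(x,b)$, and a maximizing $x$ is a *maximin* strategy.

An *adaptive* opponent of memory $K$ draws its reply afresh from a law $\pi(h)$ that depends only on the *state*, the last $K$ letters of $h$. Thus $\pi(w)$ makes sense for any word of length at least $K$. Write $V^*(h)$ for the best expected return from $h$. A policy is *$\epsilon$-optimal* from $h$ if it earns at least $V^*(h)-\epsilon$.

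A history or state is *reachable* from $h$ if some play by the learner leads to it with positive probability. We make no connectivity assumption. Let $Size(k)$ count the words of length $k$ that can occur in play.

Let $\lambda$ be the least positive probability used by $\pi$, capped at $1/2$. The cap affects only deterministic opponents. For them $\lambda=1$ would give a time bound independent of $K$. That is impossible, because any finite sequence of replies is the opening of some deterministic adaptive opponent.

Put $S=Size(K)$ and $X=(|A|/\lambda)^S$. The learner's own actions are unconstrained, so $S\ge2^K$ and $Size(K+1)\ge|A|S$. Since $|A|\le2^{|A|-1}\le\lambda^{1-|A|}$,

$$2^K\le S<X\le\lambda^{-Size(K+1)}.\tag{1}$$

We use two standard facts. First, a finite discounted Markov decision process has an optimal deterministic stationary policy, which attains the maximum in the Bellman equation (Puterman, 1994). Second, if $Y_1,\dots,Y_N$ lie in an interval of length $c$ and each has conditional mean at least $\mu$ given the past, then for $x>0$

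$$\Pr\Big(\tfrac1N\textstyle\sum_i Y_i\le\mu-x\Big)\le e^{-2Nx^2/c^2}\tag{2}$$

(Hoeffding, 1963; Azuma, 1967). Distances between laws are in total variation: $\|p-q\|=\max_{E\subseteq B}\,(p(E)-q(E))$.

## 3. Suffix learning with Safety (SLeS)

### 3.1. Overview

SLeS needs none of $\epsilon$, $\delta$, $\lambda$ or $K_{\max}$ as input. It runs in epochs $j=1,2,\dots$, and epoch $j$ consists of $j$ blocks of $j^8$ rounds.

1. **Explore.** At the start of the epoch, pick one of its blocks uniformly at random. In that block, play independent uniform actions.
2. **Exploit.** In the other blocks, follow the plan $\sigma_{j-1}$. Such a block *fails* if its average payoff is below $v-j^{-1/2}$. After a failure, use the maximin strategy in place of the plan until the epoch ends.
3. **Estimate.** A round of the exploration block *visits* a word if the history before that round ends in the word. A word of length at most $\log_2j$ becomes *known* at its $j^4$-th visit in the block. When the block ends, define
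$$\hat\pi_j(h)=\text{empirical law of the replies at the first } j^4 \text{ visits to the longest known suffix of } h.$$
The next plan $\sigma_j$ is an optimal policy against $\hat\pi_j$.

The empty word always becomes known, so $\hat\pi_j$ is well defined. It has finite memory, so $\sigma_j$ exists. Epoch 1 only explores and needs no plan.

Until Theorem 3.4, the opponent is adaptive with memory $K$.

### 3.2. Model estimation

Call $\hat\pi_j$ *accurate* if $\|\hat\pi_j(h)-\pi(h)\|\le1/j$ for every history $h$ reachable from the end of its exploration block.

**Lemma 3.1.** *Let $j\ge\max(X,|Z|)$. Given any past before the exploration block of epoch $j$, the model $\hat\pi_j$ is accurate with probability at least $1-2j^5e^{-j}$.*

*Proof.* By (1), $S<j$ and $K\le\log_2j$.

*All reachable states become known.* Call a round of the block *fresh* if it starts in a state that is not yet known. Say that play is *settled* when the current state and all states reachable from it are known. Once settled, play stays settled.

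If play is unsettled, some path of fewer than $S$ steps leads to an unknown state. Each step is taken with probability at least $\lambda/|A|$. So the next $j$ rounds include a fresh one with probability at least $1/X\ge1/j$.

Cut the block into $j^5$ stretches of $j^3$ rounds. A given stretch has no fresh round and yet ends unsettled with probability at most $(1-1/j)^{j^2}\le e^{-j}$. There are at most $Sj^4<j^5$ fresh rounds in all, so some stretch has none. Hence the block ends unsettled with probability at most $j^5e^{-j}$.

*All known words of length at least $K$ predict well.* Fix a word $w$ with $K\le|w|\le\log_2j$. Whether a round visits $w$ is decided before the reply is drawn. The replies at successive visits are therefore independent draws from $\pi(w)$; if there are fewer than $j^4$, pad them with further independent draws.

Apply (2) to each subset of $B$. The empirical law of the first $j^4$ draws is more than $1/j$ from $\pi(w)$ with probability at most $2^{j}e^{-2j^2}$. There are at most $|Z|^j\le j^j$ words to consider, so the total error probability is at most $(2j)^je^{-2j^2}\le e^{-j}$.

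Outside these two bad events, every reachable history has a known suffix of length $K$. Its longest known suffix therefore has length at least $K$, and so predicts well. ∎

### 3.3. Action selection

An accurate model yields a good plan, and the payoff check rarely interrupts that plan.

**Lemma 3.2.** *Suppose $\hat\pi_j$ is accurate and $j\ge18H^2$. From any history reachable from the end of its exploration block:*

*(i) $\sigma_j$ is $2H^2/j$-optimal;*

*(ii) a block of epoch $j+1$ that follows $\sigma_j$ fails with probability at most $e^{-j}$.*

*Proof.* Let $\hat V$ be the optimal value against $\hat\pi_j$. The maximin strategy is available against any model, so $vH\le\hat V\le H$.

The quantity $u_t+\gamma\hat V(h_{t+1})$ lies in $[0,H]$. Drawing the reply from $\pi$ instead of $\hat\pi_j$ thus moves its mean by at most $H/j$. By the Bellman equation for $\hat V$, against the true opponent,

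$$E\big[u_t+\gamma\hat V(h_{t+1})-\hat V(h_t)\mid h_t,a_t\big]\ \begin{cases}\le H/j&\text{for every action }a_t,\\ \ge-H/j&\text{for }a_t=\sigma_j(h_t).\end{cases}\tag{3}$$

(i) Sum (3) over successive rounds with weights $1,\gamma,\gamma^2,\dots$. The sum telescopes. Every policy earns at most $\hat V+H^2/j$, and $\sigma_j$ earns at least $\hat V-H^2/j$.

(ii) Put $Y_t=u_t+\hat V(h_{t+1})-\hat V(h_t)\in[-H,2H]$. Since $(1-\gamma)\hat V\ge v$, (3) shows that $Y_t$ has conditional mean at least $v-H/j$.

The block has $N=(j+1)^8$ rounds. By (2), the average of $Y_t$ over the block exceeds $v-2H/j$, except with probability at most $e^{-2N/(9j^2)}\le e^{-j}$. By telescoping, this average is within $H/N$ of the average payoff. The average payoff is then at least $v-3H/j\ge v-(j+1)^{-1/2}$. ∎

We can now prove the main theorem. For $\epsilon,\delta\in(0,1)$, let

$$J=\Big\lceil100\Big(\lambda^{-Size(K+1)}+|Z|+\frac{H^3}{\epsilon}+\ln\frac1\delta\Big)\Big\rceil .$$

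The first $J$ epochs last at most $J^{10}$ rounds. This is a polynomial of the required form, and it does not involve $K_{\max}$.

**Theorem 3.3 (targeted optimality).** *Against any adaptive opponent, with probability at least $1-\delta$, every epoch $i>J$ of SLeS has the following properties.*

*(a) Its plan is $\epsilon$-optimal from every history reachable from the start of the epoch, and is followed in all but a $1/i$ fraction of its rounds.*

*(b) Let $\mathcal F$ be the past at the start of the epoch. For every round $t$ of this or any later epoch,*

$$E[R_t\mid\mathcal F]\ \ge\ E[V^*(h_t)\mid\mathcal F]-\epsilon .$$

*In particular, from the start of the epoch the learner's whole strategy, future exploration included, is $\epsilon$-optimal.*

*Proof.* For $j\ge J$, call epoch $j+1$ *bad* if $\hat\pi_j$ is inaccurate or some block of epoch $j+1$ fails. By the two lemmas, this has probability at most $2j^5e^{-j}+je^{-j}$, which is at most $2^{-j}$ since $j\ge100$. So with probability at least $1-2^{1-J}\ge1-\delta$, no epoch after the $J$-th is bad. Lemma 3.2(i) then gives (a).

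For (b), condition on $\mathcal F$, with $\hat\pi_{i-1}$ accurate. Define the loss of the action taken in round $s$ by

$$g_s=V^*(h_s)-E[u_s+\gamma V^*(h_{s+1})\mid h_s,a_s]\in[0,H].$$

Let $s$ lie in epoch $j+1\ge i$. The round explores with probability $1/(j+1)$. Since the lemmas hold given any past, its epoch is bad with probability at most $2^{-j}$.

Otherwise the round follows $\sigma_j$, whose model is accurate. The expectation in $g_s$ is then at least the value of $\sigma_j$ at $h_s$, so $g_s\le2H^2/j$. Altogether,

$$E[g_s\mid\mathcal F]\le\frac{2H}j+\frac{2H^2}j\le\frac{4H^2}J .$$

Telescoping once more,

$$E[V^*(h_t)-R_t\mid\mathcal F]=\sum_{m\ge0}\gamma^mE[g_{t+m}\mid\mathcal F]\le\frac{4H^3}J\le\epsilon.\qquad∎$$

The proof uses nothing about play before epoch $J$, so SLeS may start from any history. It also covers an opponent that is adaptive only from round $t_0$ on. Raise $J$, if necessary, to the index of the first epoch starting after $t_0$. That epoch ends $O(t_0^{9/10})$ rounds after $t_0$.

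**Theorem 3.4 (safety).** *Against any opponent, SLeS satisfies $\liminf_{t}\frac1t\sum_{s\le t}u_s\ge v$ almost surely.*

*Proof.* Let $Y_s=u_s-v$ in maximin rounds and $Y_s=0$ otherwise. These variables have nonnegative conditional means. By (2) and the Borel–Cantelli lemma, $\liminf_t\frac1t\sum_{s\le t}Y_s\ge0$ almost surely.

The other rounds of epoch $j$ form one exploration block, at most one failed block, and blocks averaging at least $v-j^{-1/2}$. Their total shortfall from $v$ is at most $2j^8+j^{8.5}$, a vanishing fraction of the epoch's length $j^9$. Finally, the epoch in progress is a vanishing fraction of the elapsed time. ∎

## 4. Convergence and Suffix learning with Safety (CSLeS)

### 4.1. Overview

As in CS, all copies of the learner compute the same Nash equilibrium of the stage game. Fix two actions $0,1\in A$ and let $r=\lceil\log_4(2/\delta)\rceil$. CSLeS has two phases.

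1. **Handshake.** Play the strings $0^k1$ in order, for $k=1,\dots,K_{\max}+r$. If any agent departs from this sequence, start SLeS at once and run it forever.
2. **Equilibrium.** If nobody departs, use the epochs and blocks of SLeS with no exploration, and with the equilibrium strategy as the plan. A block now fails if *any* agent averages less than its own security value minus $j^{-1/2}$. As before, a failure means maximin play until the epoch ends.

### 4.2. Theoretical underpinnings

**Theorem 4.1.** *CSLeS satisfies convergence and safety. Against an adaptive opponent with $K\le K_{\max}$, with probability at least $1-\delta$, it starts SLeS within $(K+r+1)^2$ rounds and the conclusions of Theorem 3.3 hold, with $J$ computed for $\delta/2$.*

*Proof. Targeted optimality.* Let $p$ be the probability that all other agents play 0 after $K$ rounds in which everyone played 0. To match $0^k1$ with $k>K$, they must reply to this same state once with 0 and then with 1. This has conditional probability at most $p(1-p)\le1/4$.

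So they match the first $K+r$ strings with probability at most $4^{-r}\le\delta/2$. These strings take at most $(K+r+1)^2$ rounds. Apply Theorem 3.3 from the first mismatch.

*Convergence.* In self-play the handshake succeeds, and all agents see the same failures. Each agent's equilibrium payoff is at least its security value, since it could deviate to maximin. By (2), epoch $j$ contains a failure with probability at most $nje^{-2j^7}$. These bounds are summable, so almost surely only finitely many epochs contain a failure.

*Safety.* The proof of Theorem 3.4 applies after either outcome of the handshake. ∎

## 5. Results on the Original Formulation

**MLeS as specified can fail.** Take two agents with actions $\{0,1\}$ and $\gamma=0.9$. Let $u(0,0)=0.1$, $u(1,0)=0$ and $u(a,1)=1$. The opponent replies 1 exactly when the learner's last three actions were $0,1,0$.

While all replies are 0, the fitted models agree and MLeS selects memory 0. Let R-max break ties in a fixed order, which CS permit. On this one-state problem it tries action 1 only in unbroken runs, each lasting until the action is known. An isolated 1 never occurs, so the return never exceeds 1. Alternating the two actions earns at least $\gamma^3/(1-\gamma^2)>3.8$.

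**Convergence excludes eventually adaptive opponents.** Take the Prisoner's Dilemma with payoffs $0,\frac14,\frac34,1$ and $\gamma=0.9$. Suppose a learner converges in self-play to the stage equilibrium. Then for some $t_0$, with probability at least $0.99$, both copies defect from round $t_0-1$ on.

Let the opponent run a copy of the learner before round $t_0$ and play tit-for-tat from then on. With probability at least $0.99$ the learner defects forever and earns $2.5$, whereas cooperating earns $6.75$.

CMLeS signals only after seeing a departure from equilibrium, so for it we may take $t_0=2$. That opponent has memory one from the outset. This is why our handshake comes first.

**Exploration must be charged to $\epsilon$.** Theorem 3.3(b) averages over the learner's own coins, including the position of the exploration block. One might ask instead that $\Pr(g_t>\epsilon)\le\delta$ in each round after the polynomial time bound. No learner achieves this.

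Use the first game above, with $\epsilon=0.05$, $\delta=e^{-1/\lambda}$ and $\lambda\to0$. Let opponent $P$ reply 1 independently with probability $\lambda$. After $T_P\le\lambda^{-c}$ rounds, for a constant $c$, the learner may play 1 with probability at most $\delta$ per round.

Fix an integer $k>c$, and call a round *open* if the previous $k$ replies were 1. Opponent $Q$ acts like $P$, except that playing 1 in an open round makes it reply 1 in the next round. It has memory $k+1$, so its time bound $T_Q$ is polynomial in $1/\lambda$. Put $t=T_P+T_Q+k+1$.

Against $P$, the learner plays 1 in an open round before $t-k$ with probability at most $T_P\lambda^k+t\delta\to0$. So with probability at least $\lambda^k/2-(k+1)\delta>\delta$, round $t$ is open and the learner has played 0 in every open round up to and including $t$. This event has the same probability against $Q$. But there action 0 is worth $1+o(1)$ in round $t$, and action 1 is worth at least $\gamma(1+\gamma)>1.7$.

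**The earlier wording of safety.** Before their correction, CS asked for eventual maximin play when the fitted models of memory $K_{\max}$ and $K_{\max}+1$ keep disagreeing. This can be added to SLeS.

Let $\beta=\delta\epsilon/H^2$. By (2) and a union bound, there are radii $\rho_N\to0$ with the following property. If $K\le K_{\max}$, then with probability at least $1-\beta$, for every $N$ and every word $w$ of these two lengths, the first $N$ replies to $w$ have empirical law within $\rho_N$ of $\pi(w)$.

Switch to maximin forever if the estimates for a word of length $K_{\max}+1$ and its suffix of length $K_{\max}$ differ by more than the sum of their radii. Any lasting disagreement at a recurring word triggers the switch. If $K\le K_{\max}$, the switch has probability at most $\beta$. By Doob's maximal inequality, its conditional probability then stays below $\epsilon/H^2$, except with probability $\delta$. Theorem 3.3 therefore survives with $2\epsilon$ and $2\delta$. For the equilibrium phase of CSLeS we claim only the corrected form of safety.

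## 6. Conclusion and Future Work

Targeted optimality within the time bound of CS does not require finding the opponent's memory size. Random exploration makes the reachable states known, and the longest known suffix then predicts correctly. A payoff check adds safety, and a single handshake adds convergence.

We chose the exponents to keep the proof short and make no claim of practical efficiency. It would be interesting to know whether an equally short argument, with directed exploration, gives a mistake bound polynomial in $Size(K)$.
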